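\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Pin}{\Pr_{\rm in}}
\newcommand{\Pout}{\Pr_{\rm out}}
\newcommand{\cin}{c_{\rm in}}
\newcommand{\cout}{c_{\rm out}}
\newcommand{\cmis}{c_{\rm mis}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Selective classification with out-of-distribution detection\\
without outlier data: minimax rates under random class splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed classifier should abstain on samples that it is likely to misclassify, and on samples from classes that it has never seen. The Bayes-optimal rule for this problem, known as \emph{selective classification with out-of-distribution detection} (\emph{SCOD}), depends on the outlier distribution. When that distribution is chosen adversarially, the rule cannot be learned from inliers alone. We show that inliers suffice when the unknown classes are chosen at random. Take \emph{any} $N$ class-conditional distributions, and declare a uniformly random subset of them known, with its size spread evenly on a logarithmic scale. Suppose that rejecting an inlier costs no more than a misclassification and an accepted outlier together. Then the Bayes SCOD risk is asymptotically determined by the closed-set Bayes error. On $d$-bit inputs, an explicit function of the known classes' logits attains this risk up to $O(\sqrt{\log d/\log N})$, and we prove that this rate is minimax optimal. Neither the condition on the costs nor the averaging over the number of known classes can be removed. We also show that SCOD becomes agnostically learnable for every hypothesis class of finite VC dimension, from $\lceil\log_2N\rceil$ samples per known class.
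\end{abstract}

\section{Introduction}

A classifier trained on some set of classes (e.g., the bird species in a field guide) will eventually be shown a sample from outside that set. It should abstain on such \emph{out-of-distribution} (\emph{OOD}) samples. It should also abstain on \emph{in-distribution} (\emph{ID}) samples that it would get wrong, which is the goal of \emph{selective classification} (\emph{SC})~\cite{chow}. The joint problem is \emph{selective classification with OOD detection} (\emph{SCOD})~\cite{xia}.

Narasimhan et al.~\cite{nmjk} showed that the Bayes-optimal SCOD rule combines the largest class probability with the density ratio $\Pout(x)/\Pin(x)$. One may estimate this ratio from ``wild'' data containing outliers~\cite{katz,nmjk}. Without such data, they substitute an off-the-shelf OOD score, and bound the regret in terms of that score's error as an estimate of the ratio. Nothing in the ID data controls this error. They further show that the \emph{maximum softmax probability} (\emph{MSP})~\cite{msp} can fail badly, even when the outliers come from a held-out class. Franc et al.~\cite{franc} later proved that no non-trivial hypothesis class is PAC learnable for SCOD from ID data. OOD detection faces similar obstacles~\cite{fang}, already with disjoint supports and VC dimension one~\cite{garov}. Existing positive results restrict the distributions, through conditions such as realisability, separation or isotropy~\cite{fang,garov,sharma}.

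Experiments suggest a different picture. Vaze et al.~\cite{vaze} found that the ability to detect unknown classes closely tracks closed-set accuracy. Cen et al.~\cite{cen} found that uncertainty scores treat misclassified ID samples much like OOD samples. Is there a sense in which a good closed-set classifier is enough for SCOD, \emph{whatever} the class distributions are?

We show that there is. The impossibility results let an adversary choose $\Pout$ given $\Pin$, whereas many open-set benchmarks split one collection of classes at random. We let the adversary choose $N$ arbitrary class distributions, and randomise only how many, and which, of them are known. No outlier data is given to the learner, who must compete with the Bayes-optimal rule that knows $\Pout$. Let $\cin$ be the cost of rejecting an inlier, with the three SCOD costs summing to one. Our contributions are as follows (Table~\ref{tab:summary}).
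\begin{enumerate}[label=(\roman*),leftmargin=20pt,itemsep=1pt]
\item For $\cin\le\frac12$, the Bayes SCOD risk is $\cin$ times the closed-set Bayes error, up to $O(1/\sqrt{\log N})$ (\S\ref{sec:bayes}). In particular, $\TV(\Pin,\Pout)$ is asymptotically \emph{equal} to the closed-set Bayes accuracy.

\item We give two estimators that use only ID data (\S\ref{sec:estimators}). The first converts any bounded per-class scorer into a SCOD rule, with a regret bound that has no density-ratio term. The second competes with any hypothesis class of finite VC dimension.

\item We determine the minimax regret of ID-only SCOD on $d$-bit inputs (\S\ref{sec:lower}). It is of order $\min\{1,\sqrt{\log d/\log N}\}$ if $\cin\le\frac12$, and of constant order if $\cin>\frac12$. In the first case, regret $\epsilon$ corresponds to $N=d^{\Theta(1/\epsilon^2)}$ classes, a number polynomial in the dimension.
\end{enumerate}

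\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\caption{Worst-case regret of SCOD methods that use only ID data, for fixed costs $\cin,\cout>0$. There are $N$ classes, of which $L$ are known. The middle three rows concern inputs in $\{0,1\}^d$ with $d\ge\log^3N$.}
\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Outliers} & \textbf{Benchmark} & \textbf{Regret} & \\
\midrule
Adversarial & Any non-trivial class & Does not vanish & \cite{franc}\\
Random split, $L$ fixed & Bayes rule & $\Theta(1)$ & Theorem~\ref{thm:minimax}\\
Random split, $\cin>\frac12$ & Bayes rule & $\Theta(1)$ & Theorem~\ref{thm:minimax}\\
Random split, $\cin\le\frac12$ & Bayes rule & $\Theta(\min\{1,\sqrt{\log d/\log N}\})$ & Theorem~\ref{thm:minimax}\\
Random split, $\cin\le\cmis$ & VC dimension $V$ & $O(\sqrt{V\log\log N/\log N})$ & Theorem~\ref{thm:vc}\\
\bottomrule
\end{tabular}
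\end{table}

\section{Background and notation}
\label{sec:background}

A \emph{population} is a list $P_1,\dots,P_N$ of distributions on an instance space $\cX$, where $N\ge2$. We write $p_1,\dots,p_N$ for their densities with respect to a common measure. Logarithms are natural unless marked otherwise.

\textbf{Open-set classification}. A set $K\subset[N]$ of $L$ \emph{known} classes determines the inlier and outlier distributions, with densities
\[
p_{\rm in}(x,y)=\frac1L\,p_y(x)\,\1(y\in K),\qquad
p_{\rm out}(x)=\frac1{N-L}\sum_{y\notin K}p_y(x).
\]
The \emph{closed-set Bayes error} is $\varepsilon_K=\min_h\Pin(y\ne h(x))$.

\textbf{Selective classification with OOD detection (SCOD)}. Fix costs $\cin,\cout\ge0$ such that $\cmis=1-\cin-\cout\ge0$. Following~\cite{nmjk}, a classifier $h\colon\cX\to K$ and a rejector $r\colon\cX\to\{0,1\}$ incur the risk
\[
R_K(h,r)=\cmis\,\Pin(y\ne h(x),\,r(x)=0)+\cin\,\Pin(r(x)=1)+\cout\,\Pout(r(x)=0).
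\]
The \emph{Bayes risk} $R_K^*$ is the minimum over all $(h,r)$, and the \emph{regret} is $R_K(h,r)-R^*_K$. An \emph{ID-only method} is a possibly randomised map from $(P_j)_{j\in K}$ to $(h,r)$. It may depend on $K$, $N$, $\cX$ and the costs. This includes every learner that sees only ID samples.

\textbf{Random class splits}. We draw $L\in[N-1]$ with probability
\begin{equation}
\label{eq:harmonic}
\frac1{LH},\qquad\text{where}\qquad H=\sum_{m=1}^{N-1}\frac1m\in[\log N,\,1+\log N],
\end{equation}
and then draw $K$ uniformly among the sets of size $L$. One may picture the classes becoming known in a random order, with each doubling of the label set counting about equally. In theorem statements, $\E$ averages over the split and any training randomness. The population is fixed and arbitrary.

Randomising a scale to avoid distributional assumptions is an idea from selective prediction of sequences~\cite{drucker,qiao}. There the predictor chooses the scale, while here it is part of the evaluation. Since regret is non-negative, a small average implies small regret for most $L$ under~\eqref{eq:harmonic}. We shall see that no method has small worst-case regret at a prescribed $L$.

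\section{Bayes-optimal SCOD under random class splits}
\label{sec:bayes}

We first ask what can be achieved with full knowledge of $\Pout$. The answer tells us what an ID-only method must aim for.

\subsection{Bayes-optimal SCOD risk: a multiple of the closed-set error}

For a given split, the closed-set error says little about the Bayes risk: the known classes may be perfectly separated while the unknown classes imitate them. Such splits turn out to be rare in every population.

\begin{theorem}
\label{thm:bayes}
For every population on any instance space, and all costs with $\cin\le\frac12$,
\[
\E\,\big|R_K^*-\cin\,\varepsilon_K\big|\le\frac7{\sqrt H}.
\]
\end{theorem}

The value $\cin\varepsilon_K$ is the risk of a \emph{clairvoyant} rejector, which sees the true label and abstains exactly on the outliers and on the errors of the Bayes classifier. The proof treats $K$ as a random codebook and uses the information-spectrum method~\cite{hanverdu,verduhan}. The analogous problem of joint detection and decoding over memoryless channels is studied in~\cite{weinberger}. All proofs are in Appendix~\ref{app:proofs}.

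\textbf{Special case: SC}. Let $\cout=0$. Then Chow's rule does asymptotically as well as abstaining on precisely the misclassified samples.

\textbf{Special case: OOD detection}. Let $\cin=\cout=\frac12$. Then $2R_K^*=1-\TV(\Pin,\Pout)$, where the total variation is between the laws of $x$. Hence
\[
\E\,\big|\TV(\Pin,\Pout)-(1-\varepsilon_K)\big|\le 14/\sqrt H.
\]
The best achievable difference between true and false positive rates is thus asymptotically the best closed-set accuracy. This is a distribution-free counterpart of the correlation reported in~\cite{vaze}.

\subsection{The MSP baseline still does not suffice}

One might hope that a random split also repairs the failure of the MSP found in~\cite{nmjk}. It does not.

\begin{lemma}
\label{lem:msp}
For every $N\ge8$ there is a population, with $\max_{i,j,x}\log(p_i(x)/p_j(x))=O(\log^3N)$, such that the following holds for every $K$ with $2\le L\le N/4$. The Bayes risk is at most $1/N$, but every rejector that abstains when $\max_y\Pin(y\mid x)$ is below a threshold has risk at least $\min\{\cin/2,\cout/64\}$.
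\end{lemma}

The cause is that logits may have different scales at different inputs. A margin that is decisive at one input can arise by chance at another. This suggests measuring the margin against the spacings of the remaining logits.

\section{Estimators for SCOD using only ID data}
\label{sec:estimators}

\subsection{Black-box SCOD using closed-set logits}

Let $f_1,\dots,f_N\colon\cX\to\mathbb R$ be class scores that do not depend on the split, and suppose that
\begin{equation}
\label{eq:range}
f_i(x)-f_j(x)\le B\qquad\text{for all }i,j\in[N],\ x\in\cX.
\end{equation}
Only the scores of known classes will be evaluated. Such scorers are called \emph{marginal} in~\cite{zheng}. Examples are class-conditional likelihood models and similarities to prototypes in a fixed embedding. No calibration is assumed.

Given $x$, sort the known scores as $z_1\ge\dots\ge z_L$ and set $z_{L+1}=z_1-B$. For $\delta\in(0,1]$, define the \emph{relative margin}
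\begin{equation}
\label{eq:Q}
Q(x)=\frac{z_1-z_2}{\sum_{k=1}^{L}w_k\,(z_k-z_{k+1})}\in[0,1],
\qquad w_1=1,\quad w_k=\frac{k}{k+\delta}\,w_{k-1}.
\end{equation}
The weights decay like $k^{-\delta}$. Our \emph{black-box rule} is
\begin{equation}
\label{eq:rule}
\hat h(x)\in\operatorname*{argmax}_{j\in K}f_j(x),\qquad \hat r(x)=1\iff Q(x)\le\tfrac12.
\end{equation}
It is unchanged if a common function of $x$ and $K$ is added to the scores, so it can be computed from the softmax vector. Setting $\delta=0$ and dropping the last term of the denominator gives Dixon's outlier ratio~\cite{dixon}. Comparing the top score with the others also underlies meta-recognition~\cite{meta} and the LogitGap score~\cite{logitgap}. The weights in~\eqref{eq:Q} are what permit a guarantee for all distributions.

Say that an ID sample is \emph{$\gamma$-correct} if $f_y(x)\ge f_j(x)+\gamma$ for all $j\in K\setminus\{y\}$. Let $\err_K^\gamma$ be the probability that it is not. This is the usual closed-set margin error.

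\begin{theorem}
\label{thm:blackbox}
Fix any population, any scores satisfying~\eqref{eq:range}, and $\gamma\in(0,B]$. With $\delta=\min\{1,\sqrt{\log(eB/\gamma)/H}\}$, the rule~\eqref{eq:rule} satisfies
\[
\E\,\Pout(\hat r=0)\le8\delta,\qquad
\E\,\Pin(y\ne\hat h,\ \hat r=0)\le8\delta,\qquad
\E\,\Pin(\gamma\text{-correct},\ \hat r=1)\le6\delta.
\]
Consequently, for all costs with $\cin\le\frac12$,
\[
\E\big[R_K(\hat h,\hat r)-R_K^*\big]\le\cin\,\E\big[\err^\gamma_K-\varepsilon_K\big]+15\,\delta.
\]
\end{theorem}

Thus one threshold on one score rejects both the outliers and the misclassified inliers, and keeps the $\gamma$-correct inliers. The rule does not depend on the costs. Compared with~\cite[Lemma~4.1]{nmjk}, the density-ratio error has been replaced by a term that vanishes as $N$ grows.

The proof uses the denominator of~\eqref{eq:Q} as a potential, while classes are added in random order. For an OOD sample, a large value of $Q$ forces the log-potential up in expectation. For a $\gamma$-correct sample, a small value of $Q$ forces it down. The potential is at most $B$, and in the second case it is at least $\gamma$, so neither can happen at many scales.

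\textbf{Plug-in estimator}. With log-likelihoods as scores, the closed-set term vanishes as well. On a finite space, truncation removes the need for~\eqref{eq:range}.

\begin{theorem}
\label{thm:plugin}
Let $\cin\le\frac12$, and apply~\eqref{eq:rule} with $\gamma=1$ and $\delta$ as in Theorem~\ref{thm:blackbox}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $f_j=\log_2p_j$ satisfies~\eqref{eq:range} with $B\ge1$, the expected regret is at most $14\delta$.
\item Take any population on $\{0,1\}^d$ with $N\le2^d$. Let $\hat P_j$ be a distribution fitted to data from class $j$ by a procedure that does not depend on the split, and let $\hat p_j$ be its mass function. With $f_j=\max\{\log_2\hat p_j,-2d\}$ and $B=2d$,
\[
\E\big[R_K(\hat h,\hat r)-R^*_K\big]\le14\sqrt{\frac{\log(2ed)}{\log N}}+\frac2N\sum_{j=1}^N\E\,\TV(P_j,\hat P_j).
\]
\end{enumerate}
\end{theorem}

The estimates for unknown classes appear only in the analysis. By part (a), the relative margin has regret $O(\sqrt{\log\log N/\log N})$ on the population of Lemma~\ref{lem:msp}, using the same softmax vector on which the MSP fails.

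\subsection{Sample-based SCOD using a hypothesis class}

Our second estimator needs no scorer and no density estimate. Let $\cA$ be a family of measurable subsets of $\cX$ that contains $\emptyset$. To avoid measurability issues, we take it to be countable. Let $R^*_K(\cA)$ be the infimum of $R_K(h,r)$ over rules whose regions $\{x:h(x)=j,\ r(x)=0\}$ all lie in $\cA$. This benchmark may use $\Pout$.

The natural approach trains each class against the other known classes. Standard VC bounds then limit the OOD mass accepted by one class only at the scale $1/L$, which is useless after summing over $L$ classes. Algorithm~\ref{alg:vc} instead charges every false acceptance to a drop in a bounded potential. This is in the spirit of the halving algorithm~\cite{littlestone} and of the abstaining learner of Goel et al.~\cite{goel}.

\begin{algorithm}[t]
\caption{Sample-based SCOD using only ID data}
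\label{alg:vc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} i.i.d.\ samples $X_{j,1},\dots,X_{j,n}\sim P_j$ for each $j\in K$; family $\cA$; parameter $\lambda$.
\STATE \textbf{Negatives:} draw independent $G_j\in\{0,\dots,n\}$ with $\Pr(G_j>g)=2^{-g-1}$ for $0\le g<n$. Set $F_j=\{X_{i,g}:i\in K\setminus\{j\},\ g\le G_i\}$.
\STATE \textbf{Potential:} for finite $F\subset\cX$, let $Z_j(F)=\sum_\sigma e^{\lambda|\sigma|}$. The sum is over the distinct sets $\sigma=\{g\in[n]:X_{j,g}\in A\}$ obtained from $A\in\cA$ with $A\cap F=\emptyset$.
\STATE \textbf{Claims:} class $j$ claims $x$ with probability $q_j(x;F_j)$, where $q_j(x;F)=1-Z_j(F\cup\{x\})/Z_j(F)$.
\STATE \textbf{Output:} predict any class that claims $x$, and abstain if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:vc}
Let $0<\cin\le\cmis$ and $\cout>0$. Let $n=\lceil\log_2N\rceil$, let $\cA$ have VC dimension $V\in[n]$, and set $\lambda=\sqrt{\frac V{n+1}\log\frac{e(n+1)}V}$. For every population, Algorithm~\ref{alg:vc} satisfies
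\[
\E\big[R_K(\hat h,\hat r)-R_K^*(\cA)\big]\le12\lambda+\frac{2+\log\lceil\cin/\cout\rceil}{H}.
\]
\end{theorem}

For fixed $V$ the bound tends to zero, uniformly over populations. The classes may overlap, and no rule in the hypothesis class need be accurate. Against adversarial outliers, finite VC dimension is not sufficient even in the realisable case~\cite{garov}.

\section{Matching lower bounds}
\label{sec:lower}

Define the minimax regret on $d$-bit inputs as
\[
\mathfrak M(N,d)=\inf_{\text{ID-only methods}}\ \sup_{\text{populations on }\{0,1\}^d}\E\big[R_K(\hat h,\hat r)-R_K^*\big].
\]
Let $\mathfrak M_L(N,d)$ be the same quantity when $L$ is fixed and only $K$ is random. If $\cout=0$, Chow's rule has no regret, and if $\cin=0$, neither does rejecting everything. Our main result covers all other costs.

\begin{theorem}
\label{thm:minimax}
Fix costs with $c_{\min}=\min\{\cin,\cout\}>0$. There are an absolute constant $\kappa>0$ and an $N_0$, depending only on the costs, such that the following hold for $N\ge N_0$ and $d\ge\log^3N$.
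\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $\cin\le\frac12$, then
\[
\kappa\,c_{\min}\cdot\min\bigg\{1,\sqrt{\frac{\log d}{\log N}}\bigg\}\ \le\ \mathfrak M(N,d)\ \le\ 14\sqrt{\frac{\log(2ed)}{\log N}}.
\]
\item If $\cin>\frac12$, then $\mathfrak M(N,d)\ge\frac14\min\{2\cin-1,\cout\}$.
\item For every $L\in[N-1]$, we have $\mathfrak M_L(N,d)\ge c_{\min}-3d^{-1/4}-6/N$.
\end{enumerate}
\end{theorem}

The lower bounds hold for methods that know the inlier distributions exactly, so more ID data cannot overcome them. Part (a) shows that the relative margin is rate-optimal among all such methods, including those based on features, gradients or generative models. Part (b) shows that the threshold $\cin=\frac12$ is exact. Part (c) shows that averaging over $L$ is necessary: at a prescribed $L$, the Bayes risk can be near zero while every method does essentially no better than accepting or rejecting everything.

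For part (a), each input has one dominant class, whose likelihood is hidden when that class is unknown. At every scale, some other classes act as \emph{decoys}, with likelihoods drawn from the bottom $\delta$-quantile of the posterior for the hidden value. A decoy is mistaken for the dominant class with probability of order $\delta$, yet reveals only $O(\delta^2)$ nats about it. The hidden value has entropy of order $\log d$ and there are about $\log N$ scales, which allows $\delta^2\asymp\log d/\log N$.

\section{Discussion and future work}

Under random class splits and $\cin\le\frac12$, the two reasons for abstaining asymptotically call for the same rejector, and this rejector needs no outlier data. We have identified its risk, the exact range of costs for which it succeeds, and the optimal rate.

The results have limitations. The rate is slow, and our bounds are not numerically informative at the size of CIFAR or ImageNet. By Theorem~\ref{thm:minimax}, a faster rate requires assumptions on the population. We have not evaluated the relative margin empirically. We assume balanced classes, and our model does not cover deliberately chosen outliers. Theorem~\ref{thm:blackbox} does not apply to a network whose features are retrained for each $K$. Finally, Algorithm~\ref{alg:vc} is improper, and we make no claim about its running time or the optimality of its rate. Extending the black-box guarantee to retrained features, perhaps under a stability condition, seems the most useful next step.

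\appendix
\section{Proofs}
\label{app:proofs}

We repeatedly use the following description of the split. Draw $y$ uniformly from $[N]$ and $x\sim P_y$. Independently, order the other $N-1$ classes uniformly at random, and let $S_m$ be the first $m$ of them. Given $L$,
\begin{equation}
\label{eq:order}
\begin{aligned}
&(x,y,S_{L-1}\cup\{y\})&&\text{has the law of $(x,y,K)$ for an ID sample,}\\
&(x,y,S_L)&&\text{has the law of $(x,y,K)$ for an OOD sample.}
\end{aligned}
\end{equation}

\subsection{Proofs for Section~\ref{sec:bayes}}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $\bar p=\frac1N\sum_jp_j$, discard the points where $\bar p=0$, and put $W_j=p_j/\bar p$. For $(x,y)$ as above, $W=W_y(x)$ satisfies $\E\,\phi(W)=\int\bar p\cdot\frac1N\sum_jW_j\,\phi(W_j)$. For fixed $L$, define
\[
\sigma_L^2=\E\Big[\frac WL\1(W\le L)\Big],\qquad \zeta_L=\E\Big[\frac LW\1(W>L)\Big].
\]
For any $w>0$, summing over positive integers gives $\sum_{L\ge w}w/L^2\le2$ and $\sum_{L<w}1/w\le1$. Averaging over $L$ under~\eqref{eq:harmonic}, we obtain
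\begin{equation}
\label{eq:spectrum}
\E\,\sigma_L\le\sqrt{2/H},\qquad\E\,\zeta_L\le1/H,\qquad\E\,L/N\le1/H.
\end{equation}
Let $m_j=p_j\1(W_j\le L)/L$, $m=\sum_{j\in K}m_j$ and $m^*=\max_{j\in K}m_j$. Put $e_K=\int m=\Pin(W_y\le L)$, and define four error terms:
\begin{align*}
a_K&=\textstyle\int m^*,& g_K&=\Pin(W_j(x)>L\text{ for some }j\in K\setminus\{y\}),\\
b_K&=\textstyle\int(m-p_{\rm out})_+,& g'_K&=\Pout(W_j(x)>L\text{ for some }j\in K).
\end{align*}

\emph{Step 1: bounds for a fixed split.} Whatever label is predicted at $x$, the density of misclassified inliers is at least $m-m^*$. The Bayes classifier is correct whenever $y$ is the only known class with $W_y>L$. Hence
\[
e_K-a_K\le\varepsilon_K\le e_K+g_K.
\]
Rejecting $x$ contributes at least $\cin m$ to the integrand of the risk. Since $\cmis+\cout=1-\cin\ge\cin$, accepting $x$ contributes at least
\[
\cmis(m-m^*)+\cout\,p_{\rm out}\ge\cin m-m^*-(m-p_{\rm out})_+.
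\]
For an upper bound, predict a known class with $W_j>L$ if there is one, and abstain otherwise. Together these give
\begin{equation}
\label{eq:sandwich}
\cin e_K-a_K-b_K\le R_K^*\le\cin e_K+g_K+g_K'.
\end{equation}
Therefore $|R_K^*-\cin\varepsilon_K|\le a_K+b_K+g_K+g_K'$.

\emph{Step 2: the error terms.} Fix $L$. Let $s(x)^2=\frac1{NL}\sum_jW_j^2\1(W_j\le L)$. Then $\int\bar p\,s^2=\sigma_L^2$, so $\int\bar p\,s\le\sigma_L$. At each $x$, we have $\E_K\sum_{j\in K}m_j^2=\bar p^2s^2$, and hence $\E_K\,m^*\le\bar p\,s$. The indicators $\1(j\in K)$ are negatively correlated, so $\mathrm{Var}_K(m)\le\bar p^2s^2$. Also $\E_K\,m\le\bar p$, which gives $\E_K(m-\bar p)_+\le\bar p\,s/2$. Finally, $\int(\bar p-p_{\rm out})_+\le L/N$. Thus $\E_K[a_K+b_K]\le\frac32\sigma_L+L/N$.

Next, $\int\bar p\sum_j\1(W_j>L)=N\zeta_L/L$. In~\eqref{eq:order}, a class $j\ne y$ is known with probability $\frac{L-1}{N-1}\le\frac LN$ for an ID sample, and $\frac L{N-1}\le\frac{2L}N$ for an OOD sample. A union bound gives $\E_K[g_K+g_K']\le3\zeta_L$. By~\eqref{eq:spectrum} and $H\ge1$,
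\begin{equation}
\label{eq:errors}
\E[a_K+b_K]\le4/\sqrt H,\qquad\E[g_K+g_K']\le3/\sqrt H,
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:msp}]
An input is a pair $(g,\pi)$, where $g\in\{1,2\}$ and $\pi$ is a permutation of $[N]$. We call $\pi(j)$ the rank of class $j$. Let $\Gamma_1=N^2$, $\Omega=\Gamma_1^{\lceil\log_2N\rceil}$ and $\Gamma_2=2N\Omega$. Let $\phi_g$ be the distribution on $[N]$ with $\phi_g(i)\propto\Gamma_g^{-\lceil\log_2i\rceil}$, and set
\[
p_j(g,\pi)=\frac{\phi_g(\pi(j))}{2\,(N-1)!}.
\]
The log-likelihood ratios are $O(\log^3N)$. The true class has rank one with probability at least $1-1/N$. Predicting the class of rank one if it is known, and abstaining otherwise, shows that $R^*_K\le1/N$.

If $g=1$, the odds of the top known class against the other known classes are at most $\Omega$. If $g=2$ and the top known class is unique, they exceed $\Omega$. So a threshold either rejects every input with $g=1$, at cost $\cin/2$, or accepts every input of the second kind.

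Consider an OOD sample with $g=2$ and $\pi(y)=1$, an event of probability at least $\frac14$. The known ranks form a uniform $L$-subset of $\{2,\dots,N\}$. Choose $k\ge1$ with $N/(4L)<2^k\le N/(2L)$. Each of the $2^{k-1}$ ranks in $(2^{k-1},2^k]$ is known with probability at least $L/N$. Given this, some other rank up to $2^k$ is known with probability at most $2^k\frac{L-1}{N-2}\le\frac12$. The top known class is therefore unique with probability at least $2^{k-2}L/N\ge\frac1{16}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:estimators}}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
The three probability bounds are trivial if $\delta=1$, so assume that $\delta^2H=\log(eB/\gamma)\ge1$. Fix $(x,y)$. In Steps 1--3, expectations are over the random order in~\eqref{eq:order}. We use backwards analysis~\cite{seidel}: given $S_m$, the set $S_{m-1}$ arises by deleting a uniformly random element.

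For non-empty $A\subset[N]$, let $z(A)=\max_{j\in A}f_j(x)$ and $n_A(t)=|\{j\in A:f_j(x)\ge t\}|$. Set $w_0=0$, and define
\[
\Psi(A)=\int_{z(A)-B}^{z(A)}w_{n_A(t)}\,dt,\qquad
\Delta(A)=\int_{z(A)-B}^{z(A)}\1(n_A(t)=1)\,dt,\qquad
Q(A)=\frac{\Delta(A)}{\Psi(A)}.
\]
Then $Q(K)$ is the relative margin~\eqref{eq:Q}. We have $0<\Psi\le B$, and $\Psi=\Delta=B$ on singletons. The weights satisfy
\begin{equation}
\label{eq:weights}
n\,(w_{n-1}-w_n)=\delta\,w_n\quad\text{and}\quad w_n\le w_{n-1}\le(1+\delta/2)\,w_n\qquad(n\ge2).
\end{equation}

\emph{Step 1: OOD samples.} Let $|A|=m\ge2$ and $i\in A$. By~\eqref{eq:range}, every score is at least $z(A)-B$. Hence
\[
\Psi(A\setminus\{i\})=\int_{z(A)-B}^{z(A)}w_{n_{A\setminus\{i\}}(t)}\,dt+\big(z(A)-z(A\setminus\{i\})\big)\,w_{m-1}.
\]
Sum this over $i\in A$. The last terms add up to $w_{m-1}\Delta(A)$. At a level $t$ with $n_A(t)=n$, the integrand changes in total by $n(w_{n-1}-w_n)$. This equals $-1$ if $n=1$, and $\delta w_n$ otherwise. Thus
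\[
\sum_{i\in A}\big(\Psi(A\setminus\{i\})-\Psi(A)\big)=\delta\big(\Psi(A)-\Delta(A)\big)-\Delta(A)+w_{m-1}\Delta(A).
\]
Divide by $m\Psi(A)$, and use $\log\rho\le\rho-1$ and $Q\le1$, to get
\[
\E\log\Psi(S_{m-1})-\E\log\Psi(S_m)\le\frac{\delta+w_{m-1}-(1+\delta)\,\E\,Q(S_m)}{m}.
\]
Now sum over $2\le m\le N-1$. The left-hand side telescopes to $\log B-\E\log\Psi(S_{N-1})\ge0$. Moreover $w_{m-1}/m=(1+\delta/m)(w_{m-1}-w_m)/\delta$, so these terms sum to at most $3/(2\delta)$. Adding the term $Q(S_1)=1$, we find
\begin{equation}
\label{eq:ood}
(1+\delta)\sum_{m=1}^{N-1}\frac{\E\,Q(S_m)}{mH}\le\delta+\frac1H+\frac3{2\delta H}\le4\delta.
\end{equation}

\emph{Step 2: misclassified ID samples.} Suppose that $\hat h(x)\ne y$. Then $L\ge2$ and $f_y(x)\le z(S_{L-1})$. Adding $y$ to $S_{L-1}$ leaves the interval of integration unchanged. On this interval, each count is already at least one, and rises by at most one. So $\Delta$ does not increase, and by~\eqref{eq:weights}, $\Psi$ shrinks by a factor of at most $1+\delta$. Thus $Q(S_{L-1}\cup\{y\})\le(1+\delta)Q(S_{L-1})$. By~\eqref{eq:ood}, the average of $Q\cdot\1(\hat h(x)\ne y)$ over the split is at most $4\delta$.

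\emph{Step 3: $\gamma$-correct ID samples.} Let $A_m=S_m\cup\{y\}$. Let $C_m$ be the event that $f_y(x)\ge f_j(x)+\gamma$ for all $j\in S_m$, and put
\[
\Phi_m=\1(C_m)\log\big(\Psi(A_m)/\gamma\big).
\]
On $C_m$ we have $\Psi(A_m)\ge\Delta(A_m)\ge\gamma$, so $\Phi_m\ge0$. Also $\Phi_0=\log(B/\gamma)$ and $C_m\subset C_{m-1}$.

Condition on a set $S_m$, with $m\ge1$, for which $C_m$ holds. Deleting $i\in S_m$ leaves the interval unchanged. At a level with count $n$, exactly $n-1$ such deletions lower the count. By~\eqref{eq:weights},
\[
\sum_{i\in S_m}\big(\Psi(A_m\setminus\{i\})-\Psi(A_m)\big)
=\int_{f_y(x)-B}^{f_y(x)}\frac{n_{A_m}(t)-1}{n_{A_m}(t)}\,\delta\,w_{n_{A_m}(t)}\,dt
\ge\frac\delta2\big(\Psi(A_m)-\Delta(A_m)\big).
\]
Each ratio $\rho=\Psi(A_m\setminus\{i\})/\Psi(A_m)$ lies in $[1,\frac32]$, where $\log\rho\ge\frac23(\rho-1)$. Outside $C_m$, we have $\Phi_{m-1}-\Phi_m=\Phi_{m-1}\ge0$. Therefore
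\[
\E[\Phi_{m-1}-\Phi_m]\ge\frac\delta{3m}\,\E\big[\1(C_m)(1-Q(A_m))\big].
\]
Sum over $m=L-1\ge1$, and note that $Q(A_0)=1$. The average of $(1-Q)\cdot\1(\gamma\text{-correct})$ over the split is then at most $3\log(B/\gamma)/(\delta H)\le3\delta$.

\emph{Step 4: conclusion.} Averaging over $(x,y)$ and applying Markov's inequality gives the three probability bounds. As the costs sum to one, these imply
\begin{equation}
\label{eq:clairvoyant}
\E\,R_K(\hat h,\hat r)\le\cin\,\E\,\err^\gamma_K+8\delta.
\end{equation}
The regret bound follows from Theorem~\ref{thm:bayes}, since $1/\sqrt H\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
We use the notation from the proof of Theorem~\ref{thm:bayes}.

(a) An ID sample fails to be $1$-correct only if some other known class has $p_j(x)>p_y(x)/2$. At most $2N/W_y(x)$ classes satisfy this inequality, and each one other than $y$ is known with probability at most $L/N$. Splitting according to whether $W_y\le L$, we get
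\[
\E\,\err_K^1\le\E\,e_K+2\,\E\,\zeta_L\le\E\,e_K+2/H.
\]
By~\eqref{eq:clairvoyant}, \eqref{eq:sandwich} and~\eqref{eq:errors}, the expected regret is at most $8\delta+1/H+4/\sqrt H\le13\delta$.

(b) Suppose first that $\hat P_j=P_j$. If $p_y(x)\ge2^{1-2d}$, then $p_j(x)\le p_y(x)/2$ still implies $f_j(x)\le f_y(x)-1$. The remaining inputs have $P_y$-mass at most $2^{1-d}\le2/N\le2/H$. This adds at most $1/H$ to the bound in (a), for a total of $14\delta$.

In general, condition on $\hat P_1,\dots,\hat P_N$ and apply this result to the population that they form. For any rule, the risks under the two populations differ by at most
\[
\frac{1-\cout}L\sum_{j\in K}\TV(P_j,\hat P_j)+\frac{\cout}{N-L}\sum_{j\notin K}\TV(P_j,\hat P_j).
\]
This has expectation $\frac1N\sum_j\E\,\TV(P_j,\hat P_j)$. We pay it once for our rule and once for the Bayes risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
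Let $D=\lambda^2(n+1)=V\log(e(n+1)/V)$. Then $\lambda\le1$, $D\ge V\ge1$ and $n+1\le3H$. We use two standard facts about a family of subsets of $[n+1]$ with VC dimension at most $V$. By Sauer's lemma, it has at most $e^D$ members. By~\cite{hlw}, the graph joining members that differ in one element has an orientation with all out-degrees at most $V$. The first fact, and $\emptyset\in\cA$, give
\[
0\le\log Z_j(F)\le\lambda n+D\le6\lambda H.
\]

\emph{Step 1: false claims.} For the analysis, generate samples and counts $G_i$ for all $N$ classes. Pick $j$ uniformly, and order the other classes at random. Let $F^m$ consist of the negatives contributed by the first $m$ of them. The expected drops
\[
d_m=\E\big[\log Z_j(F^{m-1})-\log Z_j(F^m)\big]
\]
are non-negative and sum to at most $6\lambda H$. Let $y$ be the $m$-th class, let $x\sim P_y$ be a fresh sample, and put
\[
q_{m,g}=\E\,q_j\big(x;\,F^{m-1}\cup\{X_{y,1},\dots,X_{y,g}\}\big).
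\]
Adding a point $x'$ to $F$ lowers $\log Z_j$ by $-\log(1-q_j(x';F))\ge q_j(x';F)$. Inserting the negatives of class $y$ one at a time gives
\[
d_m\ge\sum_{g<n}\Pr(G_y>g)\,q_{m,g}=\sum_{g<n}2^{-g-1}q_{m,g}.
\]
Given $L$, the expected number of claims on an OOD sample is $L\,q_{L,0}\le2Ld_L$. For $g<n$ we also have $\Pr(G_y=g)=2^{-g-1}$. So for $L\ge2$, the expected number of claims on an ID sample by wrong classes is
\[
(L-1)\sum_{g\le n}\Pr(G_y=g)\,q_{L-1,g}\le L\,(d_{L-1}+2^{-n}).
\]
Average over $L$, using $N2^{-n}\le1\le6\lambda H$. Both expected numbers are at most $12\lambda$.

\emph{Step 2: true claims.} Fix $j$ and a finite set $F$. Let $X_{j,n+1}\sim P_j$ be the test point. Let $\Pi$ be the family of sets $\{g\in[n+1]:X_{j,g}\in A\}$, over $A\in\cA$ disjoint from $F$. Give $\Pi$ the distribution $\mu(\sigma)=e^{\lambda|\sigma|}/Z'$, and note that $Z'\ge Z_j(F)$.

Call $g\in\sigma$ \emph{forced} if $\sigma\setminus\{g\}\notin\Pi$. Adding $X_{j,n+1}$ to $F$ removes from the sum $Z_j(F)$ exactly the sets $\sigma\setminus\{n+1\}$ for which $n+1$ is forced in $\sigma$. Hence
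\[
q_j(X_{j,n+1};F)\ge e^{-\lambda}\,\mu(n+1\text{ is forced}).
\]
Each unforced element of $\sigma$ corresponds to an edge of the graph above whose larger endpoint is $\sigma$. Here $\mu(\sigma)$ is at most $e^\lambda$ times the mass of the tail of the edge. So the $\mu$-expected number of unforced elements is at most $e^\lambda V$. The entropy of $\mu$ equals $\log Z'-\lambda\E_\mu|\sigma|$ and is at most $D$, so $\E_\mu|\sigma|\ge\max_{\sigma\in\Pi}|\sigma|-D/\lambda$. The $n+1$ points are exchangeable. For every $A\in\cA$ disjoint from $F$, we conclude that
\begin{equation}
\label{eq:true}
\E\,q_j(X_{j,n+1};F)\ge e^{-\lambda}\big(P_j(A)-\lambda\big)-\frac V{n+1}\ge P_j(A)-3\lambda.
\end{equation}

\emph{Step 3: comparison with the benchmark.} Let $\bar P_j=\frac1{N-1}\sum_{i\ne j}P_i$, and define
\[
u_j(t)=\sup_{A\in\cA}\big[P_j(A)-t\,\bar P_j(A)\big],\qquad u=\frac1N\sum_ju_j.
\]
The function $u$ is non-increasing, with values in $[0,1]$. Given $L$ and $j\in K$, the set $F_j$ is independent of the samples of class $j$. Since $\E\,G_i\le1$, it meets a fixed $A$ with probability at most $L\bar P_j(A)$. By~\eqref{eq:true}, an ID sample is claimed by its own class with probability at least $u(L)-3\lambda$. With Step 1, this gives
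\[
\E\,R_K(\hat h,\hat r)\le\cin\big(1-\E\,u(L)\big)+12\lambda.
\]

Now take any rule with regions $A_j\in\cA$, $j\in K$, and let $k=\lceil\cin/\cout\rceil$. The regions are disjoint, so $\sum_{j\in K}\bar P_j(A_j)\le\Pout(\bigcup_jA_j)+\frac L{N-1}$. As $\cmis\ge\cin$, the risk of the rule is at least
\[
\cin\Big(1-\frac1L\sum_{j\in K}P_j(A_j)\Big)+\frac{\cin}k\,\Pout\Big(\bigcup_jA_j\Big)
\ge\cin\Big(1-\frac1L\sum_{j\in K}u_j(L/k)\Big)-\frac L{N-1}.
\]
Hence $\E\,R_K^*(\cA)\ge\cin(1-\E\,u(L/k))-1/H$.

Finally, $\E[u(L/k)-u(L)]=\int_0^1\Pr\big(u(L)\le a<u(L/k)\big)\,da$. If $L_0$ is the least integer satisfying the two inequalities, then all others are below $kL_0$. Their total probability under~\eqref{eq:harmonic} is at most $(1+\log k)/H$. The result follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

The \emph{overlap} of two distributions is one minus their total variation distance. It cannot decrease when the same random map is applied to both.

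A \emph{profile} with $M$ levels is a random vector $(v,\xi_1,\dots,\xi_{N-1})$ of integers with $0\le\xi_i<v\le M$, whose law is invariant under permutations of the $\xi_i$. Let $\omega_L$ be the overlap between the laws of the multisets
\[
\{v,\xi_1,\dots,\xi_{L-1}\}\qquad\text{and}\qquad\{\xi_1,\dots,\xi_L\}.
\]
The first lemma turns a profile into a hard population.

\begin{lemma}
\label{lem:embed}
Suppose that $N^{2M+2}\le2^d$. For every profile with $M$ levels, there is a random population on $\{0,1\}^d$ on which, for every $K$, every ID-only method has expected regret at least $c_{\min}\,\omega_{|K|}-6/N$.
\end{lemma}

\begin{proof}
Form $a\in\{0,\dots,M\}^N$ by placing $v$ at a uniformly random coordinate $o$, called the \emph{owner}, and the $\xi_i$ at the other coordinates. Let $\nu$ be the law of $a$. Both $o$ and $v$ are functions of $a$. Put $\Gamma=N^2$ and $c=\E_\nu\Gamma^{-v}$. Independently for each $x\in\{0,1\}^d$, draw $a(x)$ from the tilted law $\tilde\nu(a)=\nu(a)\Gamma^{-v}/c$. Define
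\[
p_j(x)=\Gamma^{a_j(x)}/Z_j,\qquad Z_j=\sum_x\Gamma^{a_j(x)}.
\]
For any function $\phi$, the tilt gives
\begin{equation}
\label{eq:tilt}
\E_{\tilde\nu}\big[\Gamma^{a_j}\1(o=j)\,\phi(a)\big]=\frac{\E_\nu[\phi(a)\mid o=j]}{Nc},\qquad
\E_{\tilde\nu}\big[\Gamma^{a_j}\1(o\ne j)\big]\le\frac1{\Gamma c}.
\end{equation}
So $z=\E Z_j=(1+\theta)2^d/(Nc)$ for some $\theta\in[0,1/N]$. Also $z\ge2^d$ and $\mathrm{Var}(Z_j)\le\Gamma^Mz$. Hence
\begin{equation}
\label{eq:normalise}
\E\sum_x\big|p_j(x)-\Gamma^{a_j(x)}/z\big|=\E\,|Z_j-z|/z\le\sqrt{\Gamma^M/2^d}\le1/N.
\end{equation}

By~\eqref{eq:tilt} and~\eqref{eq:normalise}, $\E\,P_j(o(x)\ne j)\le2/N$. Consider the rule that predicts the owner if it is known, and abstains otherwise. It incurs a loss only when the true class is not the owner. Thus $\E\,R_K^*\le2/N$.

An ID-only method depends on the population only through the vectors $a_K(x')=(a_j(x'))_{j\in K}$, and the $a(x')$ are independent across inputs. Its probability of accepting $x$, given $a(x)$, is therefore a function $\alpha_x(a_K(x))$. Let $\alpha$ be the average of these functions over $x$. By~\eqref{eq:tilt} and~\eqref{eq:normalise},
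\[
\E\,P_j(\hat r=0)\ge\E_\nu[\alpha(a_K)\mid o=j]-2/N,\qquad
\E\,P_j(\hat r=1)\ge\E_\nu[1-\alpha(a_K)\mid o=j]-2/N.
\]
Average the first bound over $j\notin K$ and the second over $j\in K$. Under $\nu$, the vector $a_K$ is a uniformly random arrangement of the first multiset above when $o\in K$, and of the second when $o\notin K$. It follows that
\[
\E\big[\Pin(\hat r=1)+\Pout(\hat r=0)\big]\ge\omega_{|K|}-4/N.
\]
The risk is at least $c_{\min}$ times the sum on the left.
\end{proof}

The second lemma constructs the decoys.

\begin{lemma}
\label{lem:decoy}
Let $\delta\in(0,\frac14]$, and let $T,M$ be positive integers with $M\ge(16/\delta)\,e^{16\delta^2T}$. There are random integers $v\in[M]$ and $0\le\ell_1,\dots,\ell_T<v$ such that, for every $t\in[T]$, the laws of $(\ell_{<t},v)$ and $(\ell_{<t},\ell_t)$ have overlap at least $\delta/16$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $v$ be uniform on $[M]$. We define auxiliary variables $u_1,\dots,u_T$ in turn. Given $u_{<t}$, let $\mu_t$ be the conditional law of $v$, and let
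\[
\Lambda_t=\{q\in[M]:\mu_s(q)\le\delta/2\text{ for all }s\le t\}.
\]
If $\mu_t(\Lambda_t)\ge\frac12$, list $\Lambda_t$ in increasing order, and let $I_t$ be its shortest initial segment with $\mu_t(I_t)\ge\delta/2$. Otherwise let $I_t=\emptyset$. In both cases $\mu_t(I_t)\le\delta$. Draw $v'\sim\mu_t$, conditionally independently of $v$, and set
\[
u_t=\begin{cases}v'&\text{if $v'\in I_t$, and either $v\notin I_t$ or $v>v'$,}\\0&\text{otherwise,}\end{cases}
\qquad\quad\ell_t=u_t\,\1(u_t<v).
\]
If $v\in\Lambda_t$, then $u_s<v$ for all $s\le t$, because $I_s$ is an initial segment of $\Lambda_s\supset\Lambda_t$. In that case $\ell_s=u_s$ for all $s\le t$.

\emph{The posterior stays diffuse.} Let $\rho_t$ be the law of $v'\,\1(v'\in I_t)$ given $u_{<t}$. If $v\notin I_t$, this is also the law of $u_t$ given $(v,u_{<t})$. If $v\in I_t$, each non-zero value has probability at most its mass under $\rho_t$, and zero has probability at most $1\le\rho_t(0)/(1-\delta)$. Bayes' rule gives
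\[
\mu_t(v)\le\frac{Y_t}{M}\,(1-\delta)^{-J},\qquad
Y_t=\prod_{s<t}\frac{\rho_s(u_s)}{\Pr(u_s\mid u_{<s})},\qquad
J=\sum_{s\le T}\1(v\in I_s).
\]
The process $Y_t$ is a non-negative supermartingale starting at one, so $\Pr(\max_tY_t>8)\le\frac18$. Since $\E J\le\delta T$, also $\Pr(J>8\delta T)\le\frac18$. Outside these two events, $\mu_t(v)\le8e^{16\delta^2T}/M\le\delta/2$ for all $t\le T$. Thus $\E\,\mu_t(\Lambda_t)=\Pr(v\in\Lambda_t)\ge\frac34$, and so $\mu_t(\Lambda_t)\ge\frac12$ with probability at least $\frac12$.

\emph{The overlap.} Fix a value $\mathbf u$ of $u_{<t}$ for which $\mu_t(\Lambda_t)\ge\frac12$, and fix $q\in I_t$. Then
\begin{align*}
\Pr(\ell_{<t}=\mathbf u,\ v=q)&\ge\Pr(u_{<t}=\mathbf u)\,\mu_t(q),\\
\Pr(\ell_{<t}=\mathbf u,\ \ell_t=q)&\ge\Pr(u_{<t}=\mathbf u,\ v\in\Lambda_t\setminus I_t,\ v'=q)\ge\tfrac14\Pr(u_{<t}=\mathbf u)\,\mu_t(q).
\end{align*}
Summing over $q$ and $\mathbf u$, the overlap is at least $\frac14\cdot\frac\delta2\cdot\frac12$.
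\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $M=\lfloor d/(2\log_2N)\rfloor-1$ and $T=\lfloor\log_2N\rfloor-1$. Then $N^{2M+2}\le2^d$. For large $N$ and $d\ge\log^3N$, we have $M\ge\max\{\sqrt d,\,2^{13}T\}$ and $T\ge H$.

(a) The upper bound is Theorem~\ref{thm:plugin}(b) with $\hat P_j=P_j$. For the lower bound, take
\[
\delta=\min\Big\{\tfrac14,\sqrt{(\log M)/(32T)}\Big\}.
\]
Both $e^{16\delta^2T}$ and $16/\delta$ are at most $\sqrt M$, so Lemma~\ref{lem:decoy} provides $(v,\ell_1,\dots,\ell_T)$. Set $\ell_t=0$ for $t=0$ and for $t>T$. Independently, draw i.i.d.\ integers $\tau_1,\dots,\tau_{N-1}$ with $\Pr(\tau_i=t)=2^{-t-1}$ for $t\ge0$. Then $\xi_i=\ell_{\tau_i}$ defines a profile.

Let $t\in[T]$ and $2^t\le L<2^{t+1}$. The event that $\tau_1,\dots,\tau_{L-1}<t$ has probability $(1-2^{-t})^{L-1}\ge\frac1{16}$. The event that one of $\tau_1,\dots,\tau_L$ equals $t$, and all the others are smaller, has probability $L2^{-t-1}(1-2^{-t})^{L-1}\ge\frac1{32}$.

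Consider the random map that takes $(\ell_{<t},q)$ to the multiset consisting of $q$ and $L-1$ values $\ell_\tau$, with the indices drawn independently from the law of $\tau_1$ given $\tau_1<t$. Given the first event, $\{v,\xi_1,\dots,\xi_{L-1}\}$ is distributed as the image of $(\ell_{<t},v)$. Given the second, $\{\xi_1,\dots,\xi_L\}$ is distributed as the image of $(\ell_{<t},\ell_t)$. Hence $\omega_L\ge\delta/512$.

Each of these $T$ ranges of $L$ lies in $[N-1]$ and has probability at least $1/(2H)$. By Lemma~\ref{lem:embed},
\[
\mathfrak M(N,d)\ge c_{\min}\,\delta/1024-6/N.
\]
Since $\log M\ge\frac12\log d$, the value $\delta$ is at least an absolute constant times $\min\{1,\sqrt{\log d/\log N}\}$. For large $N$, the term $6/N$ is at most half of the first term.

(b) Let $U$ be uniform on $\{0,1\}^d$, and draw $x_1,\dots,x_N$ independently from $U$. Let $P_j$ be the equal mixture of $U$ and the point mass at $x_j$. Consider the rule that rejects $\{x_j:j\notin K\}$, predicts $j$ at the remaining points $x_j$, and predicts arbitrarily elsewhere. Allowing for collisions, it shows that
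\[
\E\,R_K^*\le(\cmis+\cout)/2+N2^{-d}=(1-\cin)/2+N2^{-d}.
\]
Now condition on the known classes and on the randomness of an ID-only method. Let $\alpha$ be the $U$-measure of its acceptance set. The unknown points $x_j$ are still uniform, so it accepts an expected OOD mass of $\alpha$. On the uniform half of $\Pin$, the label is independent of $x$. Its expected risk is therefore at least
\[
\tfrac12\cin(1-\alpha)+\tfrac12\cmis\,\alpha\,(1-1/L)+\cout\,\alpha\ \ge\ \min\{\cin/2,\ \cmis/2+\cout\}-1/L.
\]
Since $\E[1/L]\le2/H$, the expected regret is at least $\frac12\min\{2\cin-1,\cout\}-2/H-N2^{-d}$. This suffices for large $N$.

(c) Let $\theta=M^{-1/2}$ and $p=\theta/L$. Let $v$ be uniform on $[M]$. Independently, let $G_1,G_2,\dots$ be i.i.d.\ geometric variables on $\{1,2,\dots\}$ with parameter $p$. Take the profile $\xi_i=(v-G_i)_+$.

The minimum $G=\min_{i\le L}G_i$ is attained only once with probability
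\[
\frac{Lp(1-p)^{L-1}}{1-(1-p)^L}\ge(1-p)^{L-1}\ge1-\theta.
\]
Condition on this event. By memorylessness, $G$ is geometric with parameter $1-(1-p)^L\ge\theta/2$. The other $L-1$ differences $G_i-G$ are i.i.d.\ geometric with parameter $p$, independently of $G$. So $\{\xi_1,\dots,\xi_L\}$ arises from $v-G$ by the same random map that produces $\{v,\xi_1,\dots,\xi_{L-1}\}$ from $v$. The laws of $v-G$ and $v$ are within total variation $\E\,G/M\le2\theta$. Thus $\omega_L\ge1-3\theta\ge1-3d^{-1/4}$, and Lemma~\ref{lem:embed} completes the proof.
\end{proof}

\end{document}
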